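# A SHORT PROOF OF THE SUBGRADIENT FORMULA FOR THE VALUE FUNCTION OF A PARAMETRIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Toan's theorem on the Mordukhovich subgradients of the value function of a control problem with linear dynamics, unconstrained $L^p$ controls and a smooth, possibly nonconvex cost of $p$-growth. Once the state is eliminated, the necessary condition (for a $V$-inner semicontinuous solution map) and its converse follow from one inequality. No subdifferential calculus is used. The rank condition on the parameter matrix is not needed, and in the converse the upper Lipschitzian selection can be replaced by inner semicontinuity of the solution map.

## 1. INTRODUCTION

Fix $1<p<\infty$ and let $q=p/(p-1)$. We consider the problem of minimizing

$$g(x(1))+\int_0^1 L(t,x(t),u(t),\theta(t))\,dt \tag{1}$$

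over states $x\in X=W^{1,p}([0,1],\mathbb R^n)$ and controls $u\in U=L^p([0,1],\mathbb R^m)$ that satisfy

$$\dot x(t)=A(t)x(t)+B(t)u(t)+T(t)\theta(t)\quad\text{for a.e. }t\in[0,1], \tag{2}$$

$$x(0)=\alpha. \tag{3}$$

The matrices $A(t)$, $B(t)$, $T(t)$ have sizes $n\times n$, $n\times m$, $n\times k$. The parameter $w=(\alpha,\theta)$ ranges over $W=\mathbb R^n\times L^p([0,1],\mathbb R^k)$, whose dual is $W^*=\mathbb R^n\times L^q([0,1],\mathbb R^k)$. We write $V(w)$ for the infimum of (1), possibly $-\infty$, and $S(w)\subset X\times U$ for the set of minimizers. Throughout, a parameter $\bar w=(\bar\alpha,\bar\theta)$ and a solution $\bar z=(\bar x,\bar u)\in S(\bar w)$ are fixed.

Mordukhovich, Nam and Yen [8] estimated the subgradients of value functions of general programs in Banach spaces. For problem (1)–(3), Fréchet subgradients were studied by Toan and Kien [12] and by Chieu, Kien and Toan [2]. Toan [11, Theorem 1.1] then described the Mordukhovich subgradients by an adjoint equation. An, Yao and Yen [1] treated convex costs with control constraints in the same operator framework, under a weaker condition on $T$.

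The proof in [11] keeps (2)–(3) as an operator constraint. It uses the sum rule for Mordukhovich subdifferentials in Asplund spaces [7, Theorem 3.36], with its compactness and qualification conditions, and a normal cone formula from [2]. It also takes from [12] the adjoints of the constraint operators on $(W^{1,p})^*$ and the derivative of the cost. Sufficiency is obtained by a separate argument by contradiction.

Our purpose is to prove this theorem without those tools. After solving (2)–(3) for $x$, every control is admissible for every parameter. A control that is optimal for one parameter therefore bounds $V$ from above at all the others. The resulting inequality, (9) below, gives necessity, and interchanging the two parameters in it gives sufficiency. We do not reprove the auxiliary result [11, Theorem 2.1] on nonsmooth programs, which is not needed here.

The ingredients are classical. Freezing an optimal control is the idea behind envelope theorems (see Danskin [3] and Milgrom and Segal [6], and Penot [9] for related differentiability results). Eliminating the state and expressing the reduced gradient through the adjoint state is standard [13]. For elliptic problems, Qui and Wachsmuth [10] combine this reduction with the calculus of [8]. For parabolic problems, Domínguez Corella, Jork and Volkwein [4] differentiate the value function directly under a second-order growth condition. Our contribution is to show that these elementary devices give all of Toan's theorem, under fewer assumptions.

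We recall the definitions we need from [7]. Let $\varphi$ be an extended real-valued function on a normed space, finite at $w$, and let $\varepsilon\ge0$. The set $\hat\partial_\varepsilon\varphi(w)$ consists of the continuous linear functionals $w^*$ with

$$\liminf_{w'\to w}\frac{\varphi(w')-\varphi(w)-\langle w^*,w'-w\rangle}{\|w'-w\|}\ge-\varepsilon. \tag{4}$$

The *Mordukhovich subdifferential* $\partial\varphi(\bar w)$ consists of the weak$^*$ limits of sequences $w_j^*\in\hat\partial_{\varepsilon_j}\varphi(w_j)$ with $\varepsilon_j\downarrow0$, $w_j\to\bar w$ and $\varphi(w_j)\to\varphi(\bar w)$. It contains $\hat\partial_0\varphi(\bar w)$. The function $\varphi$ is *strictly differentiable* at $\bar w$ with derivative $\xi$ if it is finite near $\bar w$ and, for each $\gamma>0$,

$$|\varphi(w')-\varphi(w)-\langle\xi,w'-w\rangle|\le\gamma\|w'-w\|\quad\text{for all }w,w'\text{ near }\bar w.$$

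Three properties of $S$ at $(\bar w,\bar z)$ will appear. Each implies the next.

- $S$ has a *locally upper Lipschitzian selection* if there is $\ell>0$ such that, for each $w$ near $\bar w$, some $z\in S(w)$ satisfies $\|z-\bar z\|\le\ell\|w-\bar w\|$.
- $S$ is *inner semicontinuous* if $\operatorname{dist}(\bar z,S(w))\to0$ as $w\to\bar w$.
- $S$ is *$V$-inner semicontinuous* if, whenever $w_j\to\bar w$ and $V(w_j)\to V(\bar w)$, one can choose $z_j\in S(w_j)$ along a subsequence so that $z_j\to\bar z$.

Put $d=n+m+k$, and let $\nabla L=(L_x,L_u,L_\theta)$ be the gradient of $L(t,\cdot)$ on $\mathbb R^d$. A bar, as in $\bar L_x$, means evaluation at $(t,\bar x(t),\bar u(t),\bar\theta(t))$. We make two assumptions.

**(A1)** The function $g$ is $C^1$, $L(t,\cdot)$ is $C^1$ for a.e. $t$, $L(\cdot,v)$ is measurable for every $v\in\mathbb R^d$, and $L(\cdot,0)$ is integrable. For some $c>0$,
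$$|\nabla L(t,v)|\le c\,(1+|v|^{p-1})\quad\text{for a.e. }t\text{ and all }v\in\mathbb R^d.$$

**(A2)** The functions $A$, $B$, $T$ have entries in $L^\infty(0,1)$.

**Theorem 1.1.** *Let (A1) and (A2) hold, and let $\bar z\in S(\bar w)$. There is exactly one $\xi=(\alpha^*,\theta^*)\in W^*$ for which some $y\in W^{1,q}([0,1],\mathbb R^n)$ satisfies*

$$\alpha^*=g'(\bar x(1))+\int_0^1\bar L_x\,dt-\int_0^1A^\top y\,dt, \tag{5}$$

$$y(1)=-g'(\bar x(1)), \tag{6}$$

$$\big(\dot y+A^\top y,\;B^\top y,\;\theta^*+T^\top y\big)=(\bar L_x,\bar L_u,\bar L_\theta)\quad\text{a.e. on }[0,1]. \tag{7}$$

*Moreover:*

(a) *If $S$ is $V$-inner semicontinuous at $(\bar w,\bar z)$, then $\partial V(\bar w)\subset\{\xi\}$.*

(b) *If $S$ is inner semicontinuous at $(\bar w,\bar z)$, in particular if it has a locally upper Lipschitzian selection there, then $V$ is strictly differentiable at $\bar w$ and $\partial V(\bar w)=\{\xi\}$.*

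Parts (a) and (b) contain the necessity and sufficiency assertions of [11, Theorem 1.1]. Indeed, hypothesis (H1) of [11] imposes the same smoothness and measurability as (A1). It bounds $|L(\cdot,0)|$ by an $L^p$ function, and the partial gradients of $L$ by $c_2(|x|^{p_2}+|u|^{p_2}+|\theta|^{p_2})+r$ with $0\le p_2\le p-1$. Hence it implies (A1). Hypothesis (H2) is (A2). Hypothesis (H3), that $|T(t)^\top v|\ge c_3|v|$ on $\mathbb R^n$ for some $c_3>0$ and a.e. $t$, is not used.

Section 2 eliminates the state and proves (a) and (b) in abstract form. Section 3 computes the derivative of the reduced cost, which completes the proof, and ends with an example.

## 2. THE CONTROL PROBLEM AS AN UNCONSTRAINED PROBLEM

Let $\Phi$ solve $\dot\Phi=A\Phi$, $\Phi(0)=\mathrm{Id}$. By (A2), for each $(u,w)\in U\times W$ the system (2)–(3) has a unique solution in $X$, namely

$$x_{u,w}(t)=\Phi(t)\Big(\alpha+\int_0^t\Phi^{-1}(Bu+T\theta)\,ds\Big).$$

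The map $(u,w)\mapsto x_{u,w}$ is linear and bounded from $U\times W$ to $C([0,1],\mathbb R^n)$. Let $F(u,w)$ be the cost (1) with $x=x_{u,w}$. Then

$$V(w)=\inf_{u\in U}F(u,w), \tag{8}$$

and $S(w)=\{(x_{u,w},u):u\in M(w)\}$, where $M(w)$ is the set of minimizers in (8). In particular, either kind of inner semicontinuity passes from $S$ at $(\bar w,\bar z)$ to $M$ at $(\bar w,\bar u)$.

The next statement is an envelope theorem. Its first part is also a special case of [7, Theorem 1.108 and Corollary 1.109], but we prove both parts from the definitions.

**Theorem 2.1.** *Let $U$, $W$ be normed spaces, let $F:U\times W\to\mathbb R$, and let $V$ and $M$ be the value function and solution map of (8). Suppose that $\bar u\in M(\bar w)$ and that $F$ is strictly differentiable at $(\bar u,\bar w)$. Put $\xi=\nabla_wF(\bar u,\bar w)$.*

(a) *If $M$ is $V$-inner semicontinuous at $(\bar w,\bar u)$, then $\partial V(\bar w)\subset\{\xi\}$.*

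(b) *If $M$ is inner semicontinuous at $(\bar w,\bar u)$, then $V$ is strictly differentiable at $\bar w$ and $\partial V(\bar w)=\{\xi\}$.*

*Proof.* Let $\gamma>0$. If $u\in M(w)$, then $V(w)=F(u,w)$, while $V(w')\le F(u,w')$ for every $w'$. By strict differentiability, there are therefore open neighborhoods $U_\gamma$ of $\bar u$ and $W_\gamma$ of $\bar w$ such that

$$V(w')-V(w)\le F(u,w')-F(u,w)\le\langle\xi,w'-w\rangle+\gamma\|w'-w\| \tag{9}$$

whenever $w,w'\in W_\gamma$ and $u\in M(w)\cap U_\gamma$.

(a) Let $w^*\in\partial V(\bar w)$, with $w_j$, $w_j^*$, $\varepsilon_j$ as in the definition. Along a subsequence, $w_j\in W_\gamma$ and $M(w_j)$ meets $U_\gamma$. Fix a unit vector $h\in W$. Taking $w=w_j$ and $w'=w_j+sh$ in (4) and (9), and letting $s\downarrow0$, we get

$$\langle w_j^*,h\rangle-\varepsilon_j\le\liminf_{s\downarrow0}\frac{V(w_j+sh)-V(w_j)}{s}\le\langle\xi,h\rangle+\gamma.$$

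In the limit, $\langle w^*-\xi,h\rangle\le\gamma$. Since $h$ and $\gamma$ are arbitrary, $w^*=\xi$.

(b) Now $M(w)$ meets $U_\gamma$ for every $w$ near $\bar w$. So $V$ is finite near $\bar w$, and (9) applies to all $w,w'$ near $\bar w$. Interchanging $w$ and $w'$ gives

$$|V(w')-V(w)-\langle\xi,w'-w\rangle|\le\gamma\|w'-w\|.$$

Thus $V$ is strictly differentiable at $\bar w$, and $\xi\in\hat\partial_0V(\bar w)\subset\partial V(\bar w)$. Part (a) gives the opposite inclusion. ∎

## 3. PROOF OF THE MAIN THEOREM

To apply Theorem 2.1 we must differentiate the integral in (1). This rests on the classical continuity of superposition operators [5], whose short proof we include.

**Lemma 3.1.** *Under (A1), the functional $I(\zeta)=\int_0^1L(t,\zeta(t))\,dt$ is finite and strictly differentiable at every $\zeta\in L^p([0,1],\mathbb R^d)$, with derivative $N(\zeta)=\nabla L(\cdot,\zeta(\cdot))\in L^q([0,1],\mathbb R^d)$.*

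*Proof.* Both $L$ and $\nabla L$ are measurable in $t$ and continuous in $v$, so the compositions below are measurable. Since $(p-1)q=p$, we have $|\nabla L(t,v)|^q\le C(1+|v|^p)$ for some $C$. Hence $N$ maps $L^p$ into $L^q$.

To see that $N$ is continuous, let $\zeta_j\to\bar\zeta$ in $L^p$. It suffices to prove $N(\zeta_j)\to N(\bar\zeta)$ along a subsequence, so we may assume $\sum_j\|\zeta_j-\bar\zeta\|_p<\infty$. Then $\rho=|\bar\zeta|+\sum_j|\zeta_j-\bar\zeta|$ lies in $L^p$, and $\zeta_j\to\bar\zeta$ a.e. The functions $|N(\zeta_j)-N(\bar\zeta)|^q$ tend to zero a.e. and are at most $2^qC(1+\rho^p)$. Dominated convergence gives $N(\zeta_j)\to N(\bar\zeta)$ in $L^q$.

For $\zeta,\zeta'\in L^p$, put $\zeta^s=\zeta+s(\zeta'-\zeta)$. For a.e. $t$,

$$L(t,\zeta'(t))-L(t,\zeta(t))=\int_0^1\nabla L(t,\zeta^s(t))\cdot(\zeta'(t)-\zeta(t))\,ds.$$

The integrand is bounded in absolute value by $c\big(1+(|\zeta|+|\zeta'|)^{p-1}\big)|\zeta'-\zeta|$, which is integrable in $t$. Taking $\zeta=0$ shows that $I$ is finite. Fubini's theorem and Hölder's inequality then give

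$$|I(\zeta')-I(\zeta)-\langle N(\bar\zeta),\zeta'-\zeta\rangle|\le\sup_{0\le s\le1}\|N(\zeta^s)-N(\bar\zeta)\|_q\;\|\zeta'-\zeta\|_p.$$

By continuity of $N$, the supremum tends to zero as $\zeta,\zeta'\to\bar\zeta$. ∎

*Proof of Theorem 1.1.* We have $F(u,w)=g(x_{u,w}(1))+I(x_{u,w},u,\theta)$. Each term is a strictly differentiable function composed with a bounded linear map. So $F$ is finite and strictly differentiable at $(\bar u,\bar w)$. Writing $x=x_{u,w}$, its derivative in the direction $(u,w)$ is

$$F'(\bar u,\bar w)(u,w)=g'(\bar x(1))\cdot x(1)+\int_0^1(\bar L_x\cdot x+\bar L_u\cdot u+\bar L_\theta\cdot\theta)\,dt. \tag{10}$$

Let $y$ be the unique absolutely continuous solution of the linear problem

$$\dot y+A^\top y=\bar L_x,\qquad y(1)=-g'(\bar x(1)). \tag{11}$$

It belongs to $W^{1,q}$ because $\bar L_x\in L^q$. By (2) and (11),

$$\frac{d}{dt}(y\cdot x)=\bar L_x\cdot x+y\cdot(Bu+T\theta).$$

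Integrating over $[0,1]$ and substituting in (10), we obtain

$$F'(\bar u,\bar w)(u,w)=-y(0)\cdot\alpha+\int_0^1(\bar L_u-B^\top y)\cdot u\,dt+\int_0^1(\bar L_\theta-T^\top y)\cdot\theta\,dt.$$

The derivative in $u$ vanishes, since $\bar u$ minimizes $F(\cdot,\bar w)$ on $U$. Therefore

$$B^\top y=\bar L_u,\qquad \nabla_wF(\bar u,\bar w)=\big(-y(0),\;\bar L_\theta-T^\top y\big). \tag{12}$$

We now compare this with (5)–(7). Condition (6) and the first component of (7) are exactly (11), so they determine $y$. The second component of (7) holds by (12). Integrating (11) shows that (5) means $\alpha^*=-y(0)$, and the third component of (7) means $\theta^*=\bar L_\theta-T^\top y$. Thus (5)–(7) has a solution if and only if $(\alpha^*,\theta^*)=\nabla_wF(\bar u,\bar w)$. Assertions (a) and (b) now follow from Theorem 2.1. ∎

The following example shows that the three conditions on $S$ are distinct, and that $V$-inner semicontinuity alone does not give equality in (a).

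**Example 3.1.** Let $n=m=k=1$, $A=B=T=0$, $g=0$, $\bar w=0$ and $\bar z=0$. Then $x\equiv\alpha$, and hypothesis (H3) of [11] fails. In both cases below, (A1) and (A2) hold, $\bar z\in S(\bar w)$ and $\xi=0$.

(i) Let $p=4$ and $L=u^4/4-xu$. The only optimal control is $u\equiv\alpha^{1/3}$. So $S$ is inner semicontinuous at $(\bar w,\bar z)$ but has no locally upper Lipschitzian selection there. Theorem 1.1(b) gives $\partial V(0)=\{0\}$, in agreement with $V(\alpha,\theta)=-\frac34|\alpha|^{4/3}$.

(ii) Let $p=2$ and $L=\sin(xu)$. Then $V(0,\theta)=0$, and $V(\alpha,\theta)=-1$ for $\alpha\ne0$. If $V(w_j)\to0$, then $\alpha_j=0$ and $\bar z\in S(w_j)$ for large $j$. So $S$ is $V$-inner semicontinuous at $(\bar w,\bar z)$. However, at every point $(0,\theta)$ the lower limit in (4), with $\varphi=V$, equals $-\infty$. Hence $\partial V(0)=\emptyset$, and by Theorem 1.1(b) the map $S$ is not inner semicontinuous at $(\bar w,\bar z)$.
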